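# Expressive Power of Randomized Signature by One Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann that linear functionals of truncated signature can be read off, with an explicit error, from a randomly projected dynamical system. The original proof imports a concentration inequality. We replace it by one substitution in a Gaussian integral, which treats both tails at once and gives the stated projection dimension for every finite set of directions. We also correct a time index in the original statement.

The only tools are a change of variables, a union bound, polarization and the product rule.

## 1 Introduction

A system driven by a control can often be learned without identifying its vector fields. In reservoir computing one feeds the control into a fixed auxiliary system and trains only a linear readout. Signature explains why this can work. If

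$$dX_t=\sum_{i=1}^d V_i(X_t)\,du^i(t)$$

with smooth vector fields and a smooth control $u$, then by Taylor expansion a smooth function of $X_t$ is, to order $M$ in time, a linear functional of the iterated integrals of $u$ of length at most $M$.

For $d\ge2$ the number of these integrals grows exponentially in $M$. Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann [2] therefore compress them by a Gaussian Johnson-Lindenstrauss (JL) map [6, 7], and obtain a system on $\mathbb R^k$ called randomized signature. Their main result, [2, Theorem 3.3], bounds the error which this compression causes in every linear readout. A discrete-time counterpart appears in [3], and a qualitative density theorem for non-linear randomized signatures in [1].

The proof has two parts:

- A *static* part: a Gaussian matrix almost preserves inner products on a finite set. This is where the difficulty lies, and [2] quotes a chi-square tail bound for it. The standard elementary proof of such a bound, due to Dasgupta and Gupta [4], computes a moment generating function, applies Markov's inequality and optimizes a parameter, once for each tail. For variants see [5], and [8] for inner products. A longer argument with the exact distribution gives smaller dimensions [9].

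- A *dynamic* part: the reconstruction error solves a linear equation forced by the distortion of inner products.

Our simplification is in the static part. Cut $\mathbb R^k$ along the unit sphere, stretch the outside by $\sqrt{1+\epsilon}$ and shrink the inside by $\sqrt{1-\epsilon}$. The image is exactly the set of badly distorted vectors. The map reduces Gaussian mass everywhere by an exponentially small factor, so this set has exponentially small mass. There is no moment generating function to compute, no parameter to optimize and no second tail to treat. Since the inside and the outside together have mass one, the usual factor $2$ also disappears.

Rescaling a Gaussian is the classical change of measure behind the Cramér-Chernoff method, and the exponent we obtain is that of [4]. We have not seen the two-sided substitution used for this purpose, though it may be folklore. The polarization step is standard and appears in [2]. The dynamic part is the variation of constants argument of [2], written as the derivative of one scalar function.

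## 2 Signature and linear controlled differential equations

Let $\mathbb A_d^M$ be the real algebra with unit $\mathbf 1$ and non-commuting generators $e_1,\dots,e_d$, in which words of length greater than $M\ge1$ are zero. We declare the remaining words orthonormal and write $n=\dim\mathbb A_d^M$.

For a smooth control $u:\mathbb R\to\mathbb R^d$ put $\dot u_r=\sum_i\dot u^i(r)e_i$. The truncated *signature* is the solution of

$$\partial_r\operatorname{Sig}_{s,r}=\operatorname{Sig}_{s,r}\dot u_r,\qquad \operatorname{Sig}_{s,s}=\mathbf 1 .$$

For a linear equation $\dot z_r=L_rz_r$ on $\mathbb A_d^M$ with continuous coefficients, the *evolution operator* $\operatorname{Evol}_{r,t}$ is the invertible linear map $z_r\mapsto z_t$. Differentiating $\operatorname{Evol}_{r,t}z_r=z_t$ in $r$ gives

$$\partial_r\operatorname{Evol}_{r,t}=-\operatorname{Evol}_{r,t}L_r. \tag{1}$$

## 3 Gaussian projections and randomized signature

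The error is measured in the following gauge from [2].

**Definition 3.1.** *For a finite set $Q\subset\mathbb A_d^M$ of unit vectors let*

$$\|v\|_Q=\inf\Big\{\sum_{q\in Q}|\lambda_q|\;:\;v=\sum_{q\in Q}\lambda_q\,q\Big\}.$$

This is a norm on the span of $Q$ and equals $+\infty$ elsewhere. We use the convention $0\cdot\infty=0$. We do not need to assume $Q=-Q$.

**Proposition 3.2.** *Let $Q$ consist of $N$ unit vectors, let $0<\epsilon<1$, and let $k$ be a positive integer with*

$$k\ge\frac{24\log N}{3\epsilon^2-2\epsilon^3},\qquad\text{that is,}\qquad p:=e^{-k(3\epsilon^2-2\epsilon^3)/12}\le N^{-2}.$$

*Let $f:\mathbb A_d^M\to\mathbb R^k$ be a matrix with independent centered Gaussian entries of variance $1/k$. With probability greater than $1-N^2p$, and hence with positive probability,*

$$\big|\langle v,w\rangle-\langle fv,fw\rangle\big|\le\epsilon\,\|v\|_Q\|w\|_Q\qquad\text{for all }v,w\in\mathbb A_d^M. \tag{2}$$

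One such map serves all controls, initial values and readouts. This is the main theorem of [2].

**Theorem 3.3.** *Let $f:\mathbb A_d^M\to\mathbb R^k$ be any linear map satisfying (2), for instance the one just constructed, and let $f^*$ be its adjoint. Let $u$ be a smooth control, $s\le t$ and $\alpha=1/\sqrt n$. Define randomized signature $Y_r=\operatorname{r-Sig}_{s,r}(y)$ by*

$$dY_r=\sum_{i=1}^d\Big(\alpha f\big(f^*(Y_r)e_i\big)+(1-\alpha)f\big(\operatorname{Sig}_{s,r}e_i\big)\Big)du^i(r),\qquad Y_s=y\in\mathbb R^k, \tag{3}$$

*and let $\operatorname{Evol}$ be the evolution operator of $L_rz=\alpha f^*f(z\dot u_r)$. Then for every $w\in\mathbb A_d^M$,*

$$
\begin{aligned}
\big|\langle w,\operatorname{Sig}_{s,t}-f^*\operatorname{r-Sig}_{s,t}(y)\rangle\big|
\le{}&\big|\langle w,\operatorname{Evol}_{s,t}(\mathbf 1-f^*y)\rangle\big|\\
&+C\epsilon\sum_{i=1}^d\int_s^t\|\operatorname{Evol}_{r,t}^*w\|_Q\,\|\operatorname{Sig}_{s,r}e_i\|_Q\,dr,
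\end{aligned}\tag{4}
$$

*where $C=\max_i\sup_{s\le r\le t}|\dot u^i(r)|$.*

*Remark* 3.4. The statement in [2] leaves $\operatorname{Evol}$ unspecified. The operator above is the one that arises in its proof. The integrand is printed there with $\operatorname{Evol}^*_{s,r}$, but an error made at time $r$ is transported from $r$ to $t$, so that proof yields $\operatorname{Evol}^*_{r,t}$, as in (4). Appendix A shows that the inequality is false with the printed indices.

For completeness we also treat the companion statement [2, Theorem 3.4], whose proof is referred there to [3]. It is not used for Theorem 3.3.

**Theorem 3.5.** *Fix $d$ and $k$, and let $f$ have independent centered Gaussian entries of variance $1/k$. As $M\to\infty$, the entries of the matrices $A_i:y\mapsto\alpha f(f^*(y)e_i)$, $1\le i\le d$, converge jointly in law to independent centered Gaussians of variance $1/(dk^2)$. For fixed $u,s,t$, the entries of the biases $(1-\alpha)f(\operatorname{Sig}_{s,t}e_i)$ also converge jointly in law to independent centered Gaussians.*

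## A The time indices of the evolution operator

This example only justifies Remark 3.4.

Take $d=2$, $M=1$, $\epsilon=1/4$ and $Q=\{\pm\mathbf 1,\pm e_1,\pm e_2\}$. Then $\alpha=1/\sqrt3$, $\operatorname{Sig}_{s,r}e_i=e_i$, and $\|\cdot\|_Q$ is the $\ell^1$ norm in the coordinates $z=z^0\mathbf 1+z^1e_1+z^2e_2$. Choose $f$ and $y$ with

$$f^*f=\begin{pmatrix}1&1/8&0\\1/8&1&0\\0&0&1\end{pmatrix},\qquad y=f(f^*f)^{-1}\mathbf 1 .$$

Then (2) holds and $f^*y=\mathbf 1$.

Let $s=0$ and $t=T+1$. Let $u^1$ increase from $0$ to $T$ on $[0,T]$, and $u^2$ from $0$ to $1$ on $[T,T+1]$. Take each to be smooth and constant elsewhere, with $C\le2$. Put $K=e^{\alpha T/8}$ and $w=-e_2$.

The equation $\dot z=L_rz$ gives $\dot z^0=\alpha z^0\dot u^1/8$ and $\dot z^2=\alpha z^0\dot u^2$. Hence

$$\|\operatorname{Evol}^*_{0,r}w\|_Q=1+\alpha Ku^2(r).$$

With the printed indices, the right side of (4) is therefore at most $T+1+\alpha K$.

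The error $Z=\operatorname{Sig}-f^*Y$ starts at $0$. By (6) below it satisfies $\dot Z^0=(\alpha Z^0-1)\dot u^1/8$ and $\dot Z^2=\alpha Z^0\dot u^2$. Thus $\alpha Z^0_T=1-K$ and $\langle w,Z_t\rangle=K-1$, which exceeds $T+1+\alpha K$ for large $T$. By continuity, both (2) and this failure persist for all nearby $f$, a set of positive Gaussian probability.

## B Proofs

### B.1 Proof of Proposition 3.2

*Proof.* For a unit vector $x$, the vector $fx$ has a density $\varphi(y)$ proportional to $e^{-k\|y\|^2/2}$. Put $\delta=\epsilon$ on $\{\|y\|>1\}$ and $\delta=-\epsilon$ on $\{\|y\|<1\}$. The map $y\mapsto\sqrt{1+\delta}\,y$ is a bijection from $\{\|y\|\neq1\}$ onto $\{z:|\|z\|^2-1|>\epsilon\}$, with Jacobian $(1+\delta)^{k/2}$. Therefore

$$
\mathbb P\Big[\big|\|fx\|^2-1\big|>\epsilon\Big]
=\int(1+\delta)^{k/2}e^{-k\delta\|y\|^2/2}\,\varphi(y)\,dy
<\int\big((1+\delta)e^{-\delta}\big)^{k/2}\varphi(y)\,dy\le p. \tag{5}
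$$

The first inequality uses $\delta\|y\|^2>\delta$. The second uses Taylor's bound $\log(1+\delta)\le\delta-\delta^2/2+\delta^3/3$, valid for all $\delta>-1$.

Up to sign there are at most $\binom{N+1}2+\binom N2=N^2$ non-zero vectors $v\pm w$ with $v,w\in Q$. By (5) and a union bound, with probability greater than $1-N^2p$ the map $f$ preserves all their squared norms up to relative error $\epsilon$. On this event the identity $4\langle v,w\rangle=\|v+w\|^2-\|v-w\|^2$ gives

$$\big|\langle v,w\rangle-\langle fv,fw\rangle\big|\le\frac\epsilon4\big(\|v+w\|^2+\|v-w\|^2\big)=\epsilon\qquad(v,w\in Q).$$

For $v=\sum\lambda_qq$ and $w=\sum\mu_qq$, bilinearity bounds the left side by $\epsilon\sum|\lambda_q|\sum|\mu_q|$. Taking infima proves (2) on the span of $Q$. In the remaining cases the right side of (2) is infinite or one of the vectors is zero. $\square$

### B.2 Proof of Theorem 3.3

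*Proof.* Write $S_r=\operatorname{Sig}_{s,r}$ and $Z_r=S_r-f^*Y_r$. Equation (3) reads $\dot Y_r=f(\dot S_r-\alpha Z_r\dot u_r)$, so

$$\dot Z_r=L_rZ_r+\dot S_r-f^*f\dot S_r. \tag{6}$$

By (1), $w_r=\operatorname{Evol}_{r,t}^*w$ satisfies $\dot w_r=-L_r^*w_r$. The terms with $L_r$ cancel in the product rule, leaving

$$\frac d{dr}\langle w_r,Z_r\rangle=\langle w_r,\dot S_r\rangle-\langle fw_r,f\dot S_r\rangle .$$

Since $\dot S_r=\sum_i\dot u^i(r)S_re_i$, inequality (2) bounds the absolute value of the right side by $C\epsilon\sum_i\|w_r\|_Q\|S_re_i\|_Q$. Integrating over $[s,t]$, with $w_t=w$ and $Z_s=\mathbf 1-f^*y$, gives (4). $\square$

### B.3 Proof of Theorem 3.5

*Proof.* The vectors $g_a=\sqrt k\,f(a)$, indexed by words $a$, are independent standard Gaussians. For fixed $k\times k$ matrices $T_1,\dots,T_d$, not all zero,

$$k\sum_i\operatorname{tr}(T_i^\top A_i)=\frac1{\sqrt n}\sum_i\sum_{|a|<M}\langle g_{ae_i},T_ig_a\rangle=\langle g,Bg\rangle ,$$

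where $B$ is symmetric with zero diagonal. Diagonalizing $B$ writes this as $\sum_j\lambda_j(\gamma_j^2-1)$, with eigenvalues $\lambda_j$ and independent standard Gaussians $\gamma_j$.

There are $(n-1)/d$ words of length less than $M$, so the variance is

$$2\operatorname{tr}B^2=\frac{n-1}{dn}\sum_i\operatorname{tr}(T_i^\top T_i)\longrightarrow\frac1d\sum_i\operatorname{tr}(T_i^\top T_i).$$

Each row of $B$ has at most $(d+1)k$ non-zero entries, all $O(n^{-1/2})$. Hence $\max_j|\lambda_j|\to0$, and so $\sum_j|\lambda_j|^3\to0$. This is the third-moment condition in Lyapunov's central limit theorem, and the Cramér-Wold device gives the first claim.

The vectors $\operatorname{Sig}_{s,t}e_i$ are orthogonal, because their words end in different letters. The entries of the biases are therefore independent centered Gaussians for every $M$, with variance $(1-\alpha)^2\|\operatorname{Sig}_{s,t}e_i\|^2/k$. This variance converges as $M\to\infty$, since each of the $d^m$ iterated integrals of length $m$ has absolute value at most $(C(t-s))^m/m!$. $\square$
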